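\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Ort}{\mathrm O}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\h}{\mathfrak h}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fq}{\mathfrak q}
\newcommand{\fz}{\mathfrak z}
\newcommand{\dH}{\mathrm d_{\mathrm H}}
\newcommand{\step}[2]{\medskip\noindent\underline{#1} (#2).}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Ad}{Ad}

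\title{Almost homogeneous point clouds\\ are close to representation orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract.}
The guarantees for fitting an orbit of a compact Lie group to a point cloud presuppose that such an orbit exists. We ask whether its existence can be read from the cloud, with no group given. Suppose that any point of a compact set $X\subset\R^n$ can be carried to any other, up to $\epsilon$, by an orthogonal map that preserves $X$ up to $\epsilon$ in Hausdorff distance. We prove that, if $X$ is connected at scale $\epsilon$, then it lies within $C_n\epsilon$ of an orbit of a compact connected group. The constant depends on the dimension alone: no bound on the reach, the volume or the weights of the representation is needed. Without connectedness the linear estimate is false. A H\"older estimate holds instead, and its best exponent tends to zero with $1/n$. A nilmanifold shows that no estimate is uniform in the dimension. As an application, in fixed dimension, the distance from a point cloud to the nearest connected orbit can be computed up to a constant factor in polynomial time.

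\paragraph{Keywords.} Orbits of compact Lie groups $\cdot$ Approximate symmetry $\cdot$ Ulam stability $\cdot$ Geometric inference

\paragraph{MSC2020 codes.} 22C05 $\cdot$ 53C30 $\cdot$ 39B82 $\cdot$ 68U05

\tableofcontents

\section{Introduction}

There are two ways of saying that a shape is homogeneous. One can exhibit a group of which it is an orbit, or one can observe that it looks the same from each of its points. For an exact shape the two descriptions agree, because its symmetries form a group. Data have only approximate symmetries, whose errors add up under composition, and the agreement is no longer clear.

The algorithm \texttt{LieDetect} of Ennes and Tinarrage \cite{ET} adopts the first description. After orthonormalizing a point cloud, it goes through the representations of a candidate group, selects an orbit, and measures its Hausdorff distance to the data. A large distance is ambiguous. The group may be wrong, the weights may exceed the chosen cutoff, or the cloud may be far from every orbit. The second description suggests a way of recognizing this last case.

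Let $X\subset\R^n$ be compact and nonempty, and let $\dH$ be the Hausdorff distance. For $u\in\Ort(n)$ put $D(u)=\dH(uX,X)$. We define the \emph{homogeneity defect}
\[
\hom(X)=\max_{x,y\in X}\ \min_{u\in\Ort(n)}\ \max\big\{|ux-y|,\ D(u)\big\}.
\]
We also denote by $\con(X)$ the infimum of the $\epsilon$ for which any two points of $X$ are joined by a chain in $X$ with steps at most $\epsilon$. For a finite cloud, this is the longest edge of a minimum spanning tree. These quantities are to be compared with
\[
\Delta(X)=\inf\big\{\dH(X,Gy)\mid G\subset\Ort(n)\text{ a closed subgroup},\ y\in\R^n\big\},
\]
and with $\Delta_0(X)$, the same infimum over connected groups. Our question is the following: \emph{is a point cloud that looks almost the same from all its points proportionally close to an orbit?} The examples below indicate the difficulties.

\begin{example}[Windings and thin orbits, Section \ref{sec:connected}]
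The curve $(e^{ikt},re^{i(k+1)t})$ in $\C^2$ is an orbit of the circle. Its reach tends to zero as $k\to\infty$, and it accumulates on a torus which itself collapses as $r\to0$. A noisy sample can resemble a curve or a surface, according to the noise level. The group to be found thus depends on $\epsilon$. It is not the group generated by $\{D\le\epsilon\}$, which always contains $\mathrm{SO}(n)$.
\end{example}

\begin{example}[Two polygons, Section \ref{sec:general}]
Take two congruent orbits of a cyclic group that share some of their coordinates. Each rotation of the first may be almost compatible with some rotation of the second, although these rotations cannot be matched by a homomorphism. The union is then much more homogeneous than its distance to the orbits suggests.
\end{example}

\begin{example}[A nilmanifold, Section \ref{sec:dimension}]
A nontrivial circle bundle over the torus carries no transitive action of a compact Lie group. In high dimension, it nevertheless has realizations with arbitrarily small homogeneity defect.
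\end{example}

\paragraph{Our contributions and related work.}
For connected groups, which are those that \texttt{LieDetect} reconstructs, the answer is positive. Theorem \ref{th:main} states that every compact $X\subset\R^n$ satisfies
\begin{equation}\label{eq:main}
\tfrac12\max\{\hom(X),\con(X)\}\ \le\ \Delta_0(X)\ \le\ C_n\max\{\hom(X),\con(X)\}.
\end{equation}
For arbitrary groups the answer is negative. By Theorem \ref{th:holder}, subsets of the unit ball satisfy $\Delta(X)\le C_n\hom(X)^{1/(2n^2)}$, while in $\R^{4\ell}$, $\ell\geq3$, no exponent larger than $2/\ell$ is possible. By Theorem \ref{th:dimension}, the constant in \eqref{eq:main} grows at least like $n^{1/4}$. Section \ref{sec:applications} derives an algorithm that approximates $\Delta_0$ without listing representations, and a criterion in terms of almost tangent linear fields, the objects sought by \texttt{LiePCA} \cite{CMP}.

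For subsets of a fixed ball, compactness shows that $\Delta(X)\to0$ as $\hom(X)\to0$. We know of no earlier rate. The guarantees of \cite{ET} start from an underlying orbit, and involve its reach, its volume, a spectral gap and a bound on its weights. Mixon and Vose \cite{MV} recover finite groups from exact orbits. Liu, Chen and Wei \cite{LCW} study the approximate symmetries of finite configurations through approximate groups.

The closest theorems belong to Ulam stability. Approximate homomorphisms are close to exact ones by the work of Hyers \cite{Hyers}, Grove, Karcher and Ruh \cite{GKR}, and Kazhdan \cite{Kazhdan}. Weinstein \cite{Weinstein} shows that a submanifold which is almost invariant under a compact group, in the $C^1$ sense and with bounded geometry, is close to an invariant one. In these results the group is given, whereas here it has to be produced. The limit theorems of Gelander \cite{Gelander} and Zamora \cite{Zamora} also start from exact groups of isometries. Benjamini, Finucane and Tessera \cite{BFT} consider an intrinsic analogue of our hypothesis, rough transitivity, and identify scaling limits of graphs of nearly linear growth. Approximate groups, including metric ones, are known to have Lie models \cite{BGT,HRF}; we need instead an actual subgroup, with an error proportional to the defect.

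\paragraph{Technical aspects.}
An approximate symmetry is known accurately only through its effect on one point. We therefore work with a left-invariant metric on $\Ort(n)$ that magnifies this effect, and we increase the magnification continuously. Right translations distort this metric without bound, so the usual averaging arguments do not apply directly. They are restored by an inequality of Korn type which is uniform over all orbits of a group, however degenerate. It quantifies Bochner's observation that a harmonic one-form is constant on a Killing field \cite{YB}. We borrow from \cite{GKR,Kazhdan} the idea of reducing an error to a cocycle, and from \cite{Hyers} that of repeated doubling. The proofs use compactness and give no explicit value of $C_n$.

\paragraph{Outline.}
Section \ref{sec:prelim} introduces the metrics, and Section \ref{sec:korn} proves the Korn inequality. In Section \ref{sec:groups} we replace approximate groups by exact ones. The three main theorems are proved in Section \ref{sec:stability} and applied in Section \ref{sec:applications}.

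\section{Preliminaries}\label{sec:prelim}

We first define a family of metrics on the orthogonal group, and then norms in which the Baker--Campbell--Hausdorff formula holds uniformly over this family. As in \cite{ET}, we write $\dH(A|B)=\sup_{a\in A}\inf_{b\in B}d(a,b)$ for the non-symmetric Hausdorff distance. The operator norm is $\|\cdot\|$.

\subsection{Weighted metrics}

Let $V$ be $\R^n$ or $\mathrm M_n(\R)$, with its Euclidean norm $|\cdot|$ and the action of $\Ort(n)$ by left multiplication. The second choice serves only in Proposition \ref{prop:operator}. Given $x\in V$, of any length, put
\[
N(A)=\|A\|+|Ax|,\qquad d(u,v)=N(u-v).
\]
Since $N(AB)\le\|A\|N(B)$, the norm $N$ is submultiplicative and $d$ is a left-invariant metric on $\Ort(n)$. Unless otherwise stated, distances in $\Ort(n)$ refer to $d$. For $A\in\so(n)$, factoring $e^A-1$ through $A$ gives
\[
d(e^A,1)\le N(A),\qquad\text{and}\qquad N(A)\le2d(e^A,1)\ \text{ if }\|A\|\le1.
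\]
We call \emph{$\epsilon$-group} a compact set $S\subset\Ort(n)$ with $1\in S=S^{-1}$ and $\dH(SS|S)\le\epsilon$. To \emph{conjugate by $b$} means to replace $(S,x)$ by $(b^{-1}Sb,b^{-1}x)$. This operation preserves distances.

\subsection{Norms adapted to a subgroup}

Until Theorem \ref{th:groups} included, $H$ is a fixed closed connected subgroup of $\Ort(n)$. Its commutator subgroup $H'$ is closed and connected, with finite fundamental group, and its Lie algebra splits as $\h=\h'\oplus\fz$, where $\fz$ is the center. The positive constants $c$ and $C$ may depend on $n$ and $H$, but not on $x$.

Write $B^h=h^{-1}Bh$. For $\fa\in\{\h,\h'\}$ and $B\in\so(n)$, define
\[
\sigma_\fa(B)=\max_{h\in H}\dist_N(B^h,\fa),\qquad \|B\|_\fa=\|B\|+\sigma_\fa(B).
\]
Both are invariant under conjugation by $H$. The quantity $\sigma_\h(B)$ bounds the normal component of the field $y\mapsto By$ along the orbit $Hx$.

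\begin{lemma}\label{lem:norms}
Let $B,B'\in\so(n)$ and $g,h\in H$.
\begin{enumerate}
\item[(a)] $\|B^h-B^g\|_\fa\le C\|h-g\|\,\|B\|_\fa$.
\item[(b)] If $\|B\|_\fa,\|B'\|_\fa\le c$, then $\|\log(e^Be^{B'})-B-B'\|_\fa\le C\|B\|_\fa\|B'\|_\fa$.
\item[(c)] If $\|B\|_\fa\le c$, then $d(e^Bh,\,h\exp\fa)\le C\sigma_\fa(B)+C\|B\|_\fa^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The linear span of $\Ad(H)$ has a basis taken from $\Ad(H)$, whose elements are isometries of $\|\cdot\|_\fa$. Hence the norm of an operator of this span, acting on $(\so(n),\|\cdot\|_\fa)$, is at most $C$ times its usual norm. This gives (a), and also $\|[Y,B]\|_\fa\le C\|Y\|\|B\|_\fa$ for $Y\in\h$.

Write $B=Y+E$ with $Y\in\fa$ and $N(E)\le\sigma_\fa(B)$, so that $\|Y\|\le\|B\|_\fa$. Decompose $B'$ likewise. Then
\[
[B,B']=[Y,B']+[B,Y']-[Y,Y']+[E,E'],
\]
where $[Y,Y']\in\fa$ and $N([E,E'])\le2N(E)N(E')$. Applying this to all conjugates of the pair, we get $\|[B,B']\|_\fa\le C\|B\|_\fa\|B'\|_\fa$. The Baker--Campbell--Hausdorff series yields (b).

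For (c), replacing $B$ by $B^h$ reduces us to $h=1$. The norm $N$ is uniformly equivalent to a Euclidean one, so there is a linear projection $\pi$ onto $\fa$ with $N(A-\pi A)\le C\dist_N(A,\fa)$ for all $A$. In particular $\|\pi A\|\le C\|A\|_\fa$. For small $Y\in\fa$, write $\log(e^{-Y}e^B)=B-Y+R(Y)$. By (b), the map $Y\mapsto\pi B+\pi R(Y)$ sends a ball of $\fa$ of radius $C\|B\|_\fa$ into itself, and so has a fixed point. For this $Y$ we have $e^B=e^Ye^E$ with $E=(1-\pi)(B+R(Y))$, and $N(E)$ satisfies the required bound.
\end{proof}

The next lemma is a converse to (c).

\begin{lemma}\label{lem:linearize}
Let $\Omega\subset H$ be $c$-dense for the operator norm, and let $\eta\le c$. If $\|B\|\le\eta$ and $d(e^Bg,H)\le\eta$ for all $g\in\Omega$, then $\|B\|_\h\le C\eta$.
\end{lemma}

\begin{proof}
Assume first that $\|B\|_\h\le c_0$, the constant of Lemma \ref{lem:norms}(b). For $g\in\Omega$ we can write $e^{B^g}=e^Ye^E$ with $N(E)\le2\eta$, $Y\in\h$ and $\|Y\|\le C\eta$. Lemma \ref{lem:norms}(b), applied to $E=\log(e^{-Y}e^{B^g})$, gives $\dist_N(B^g,\h)\le C\eta$. By Lemma \ref{lem:norms}(a) and the density of $\Omega$, we obtain $\|B\|_\h\le C\eta+\frac12\|B\|_\h$. Thus $\|B\|_\h\le2C\eta$, which is less than $c_0$ if $c$ is small.

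In general, replace $x$ by $tx$ with $t\in[0,1]$. The hypotheses persist. The value $\|B\|_\h$ is continuous in $t$, is at most $2\eta$ at $t=0$, and never lies in $(2C\eta,c_0]$. It is therefore at most $2C\eta$ at $t=1$.
\end{proof}

\section{Almost tangent fields along orbits}\label{sec:korn}

We show that a linear field almost tangent to $Hx$ moves all the orbits of $H'$ inside $Hx$ at nearly the same velocity. The estimate has to be uniform as $Hx$ degenerates. We first separate the scales of the orbit, and then integrate by parts at each scale.

\subsection{Separation of scales}

A \emph{rigid field} on $V$ is a map $\xi(y)=Ay+a$, with $A$ a skew-symmetric operator on $V$. Along a compact submanifold $M$ it splits as $\xi^\top+\xi^\perp$, and we put $e(\xi,M)=\max_M|\xi^\perp|$. Since $A$ is skew-symmetric, the symmetrized covariant derivative of $\xi^\top$ is
\begin{equation}\label{eq:strain}
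\operatorname{Sym}\nabla\xi^\top=\langle \mathrm{II},\xi^\perp\rangle,
\end{equation}
where $\mathrm{II}$ is the second fundamental form. From now on, the index $k$ of a sequence is often omitted.

\begin{lemma}\label{lem:scales}
Let $K\subset\Ort(n)$ be a closed subgroup and $(x_k)$ a sequence in $V$. After extracting a subsequence and moving each $x_k$ within its orbit, there are closed subgroups $K=K_0\supset\dots\supset K_m$, independent of $k$, such that the barycenters $p^j$ of the orbits $K_jx$ satisfy the following.
\begin{enumerate}
\item[(a)] We have $p^m=x$ and $p^j-p^{j-1}=r_jv^j$, where $r_j>0$, $r_{j+1}=o(r_j)$, and the unit vectors $v^j$ converge. The stabilizer in $K_{j-1}$ of $v^j$, and of its limit, is $K_j$.
\item[(b)] For a constant $C$ independent of $k$, and every rigid field $\xi$,
\[
|\xi(p^0)|\le Ce(\xi,Kx),\qquad |\xi(p^j)|\le C\big(e(\xi,Kx)+|\xi(x)|\big).
\]
\end{enumerate}
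\end{lemma}

\begin{proof}
We use induction on the dimension of $K$, and then on its number of components. If $x=p^0$ along a subsequence, take $m=0$. Otherwise translate and rescale so that $p^0=0$ and $|x|=1$.

\step{First step}{Construction} We may assume that $x\to v$. The stabilizer $K_1$ of $v$ is a proper subgroup. Replace $x$ by a point of its orbit nearest to the fixed space $V^{K_1}$. After extraction, the new limit, still denoted $v$, lies in $V^{K_1}$. Its stabilizer contains $K_1$ and is conjugate to it, hence equals it.

Let $p=p^1$ be the projection of $x$ on $V^{K_1}$. Then $p\to v$. By the slice theorem, the stabilizer of a point near $v$ is conjugate to a subgroup of $K_1$ \cite[Ch.~II]{Bredon}, so that of $p$ is $K_1$. Let $T=\fk p$, and let $\fq$ be a complement of $\fk_1$ in $\fk$. The maps $\fq\to T$, $Y\mapsto Yp$, have uniformly bounded inverses, and the orbits $Kp$ have uniformly bounded second fundamental forms.

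Minimality of $x$ gives $\langle Yx,x-p\rangle=0$ for $Y\in\fk$, that is, $x-p\perp T$. Thus $K_1x\subset p+T^\perp$. Apply the induction hypothesis to $K_1$ and $x$. Since $r_1\to1$ and $r_2\le|x-p|\to0$, we obtain (a).

\step{Second step}{Estimates} Let $P$ be the orthogonal projection on $T$, and put $e=e(\xi,Kx)$ and $\delta=e(\xi,Kp)$. Note that
\begin{equation}\label{eq:q}
|PYy|\ge c\|Y\|\qquad(Y\in\fq,\ y\in K_1x).
\end{equation}
Choose $Y_0\in\fq$ such that $\xi_0=\xi-Y_0$ satisfies $\xi_0(p)\perp T$, and let $A$ be the linear part of $\xi_0$. The function $h\mapsto(1-P)h^{-1}\xi_0(hp)$ on $K$ is bounded by $\delta$. It is a polynomial of degree at most two in the entries of $h$, so its derivative at $1$ is $O(\delta)$. This derivative is $Y\mapsto(1-P)(AYp-Y\xi_0(p))$. Hence $\|(1-P)AP\|\le C\delta$, and by skew-symmetry $\|PA(1-P)\|\le C\delta$. It follows that
\begin{equation}\label{eq:fiber}
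|P\xi_0(y)|=|PA(y-p)|=o(\delta)\qquad(y\in K_1x).
\end{equation}
For such a $y$, write $\xi_0(y)=Y_1y+Y_2y+O(e)$ with $Y_1\in\fk_1$ and $Y_2\in\fq$. As $Y_1y\perp T$, Equations \eqref{eq:q} and \eqref{eq:fiber} give $\|Y_2\|\le Ce+o(\delta)$. Therefore $e(\xi_0,K_1x)\le Ce+o(\delta)$. By induction, $|\xi_0(p)|\le Ce+o(\delta)$.

This bounds the normal component of $\xi$ at $p$. The same bound holds for every conjugate of $\xi$ by $K$, so $\delta\le Ce+o(\delta)$, and $\delta\le Ce$. Equations \eqref{eq:q} and \eqref{eq:fiber} at $y=x$ now give $\|Y_0\|\le C(e+|\xi(x)|)$. Hence $e(\xi,K_1x)\le C(e+|\xi(x)|)$, and induction yields (b) for $j\ge1$.

Finally, $\xi(0)$ is the mean of $\xi$ over $Kp$. For a unit vector $a$, we have $\int\langle\xi^\top,a\rangle=-\int\langle y,a\rangle\dv\xi^\top$, which is $O(\delta)$ by \eqref{eq:strain}. Thus $|\xi(0)|\le C\delta\le Ce$.
\end{proof}

\subsection{A uniform Korn inequality}

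\begin{proposition}\label{prop:korn}
For all $x\in V$ and $B\in\so(n)$, we have $\|B\|_{\h'}\le C\big(\|B\|_\h+N(B)\big)$.
\end{proposition}

\begin{proof}
Otherwise there are sequences with $\|B\|_\h+N(B)\le1$ and $\|B\|_{\h'}\to\infty$. Apply Lemma \ref{lem:scales} to $H$ and $x$, conjugating $B$ when $x$ is moved. Choose $Y(h)\in\h$ with $N(B^h-Y(h))\le1$ and $Y(1)=0$. Then $\|Y(h)\|\le2$. The field $\xi=B^h-Y(h)$ has $|\xi(x)|\le1$ and $e(\xi,Hx)\le1$, so $|\xi v^i|\le C/r_i$ for all $i$.

Fix $j$, and let $M$ be the orbit under $H$ of $w=(v^1,\dots,v^j)\in V^j$. The stabilizer of $w$, and of its limit, is $K_j$. Hence the metrics induced on $M\simeq H/K_j$ converge, and the second fundamental forms are bounded. We have $|(B^h-Y(h))w|\le C/r_j$. By \eqref{eq:strain}, the tangential part $Z$ of the field $B$ along $M$ satisfies $|\operatorname{Sym}\nabla Z|\le C/r_j$.

Let $\alpha$ be a unit linear form on $\h$ vanishing on $\h'+\fk_j$. The formula $\alpha(hYw)=\alpha(Y)$ defines a closed invariant one-form on $M$. Its dual vector field $\zeta$ is bounded. Its divergence is constant, hence zero. Put $\beta=\alpha(Z)$. Cartan's formula gives $\nabla\beta=[Z,\zeta]+2(\operatorname{Sym}\nabla Z)\zeta$. Since $\dv[Z,\zeta]=-\zeta(\dv Z)$, two integrations by parts yield
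\[
\int_M|\nabla\beta|^2=-\int_M\langle\zeta,\nabla\beta\rangle\dv Z+2\int_M\big\langle(\operatorname{Sym}\nabla Z)\zeta,\nabla\beta\big\rangle .
\]
Thus $\|\nabla\beta\|_{L^2}\le C/r_j$. The function $h\mapsto\beta(hw)$ is linear in $B^h$, so it belongs to a fixed finite-dimensional space of functions on the connected group $H$. Its oscillation is therefore at most $C/r_j$. As $\beta(hw)=\alpha(Y(h))+O(1/r_j)$ and $Y(1)=0$, we conclude that
\[
\dist\big(Y(h),\h'+\fk_j\big)\le C/r_j\qquad(1\le j\le m).
\]

Choose a basis of $\h$ in which $\h'$ and all the nested subspaces $\fk_j$ are coordinate subspaces. Let $Y''(h)$ be the part of $Y(h)$ along the basis vectors outside $\h'$. It is bounded, and $\dist(Y''(h),\fk_j)\le C/r_j$. Since $x=p^0+\sum r_jv^j$, with $\h p^0=0$ and $\fk_jv^j=0$, we get $N(Y''(h))\le C$. So $\dist_N(B^h,\h')\le C$ for all $h$, a contradiction.
\end{proof}

We will use the proposition in the following form: the elements of an approximate group act on $H/H'$ almost by translations.

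\begin{corollary}\label{cor:translation}
Let $\eta\le c$, and let $S$ be an $\eta$-group with $\dH(S|H)\le\eta$, such that every point of $H$ is within operator distance $c$ of $S$. Let $u\in\Ort(n)$ satisfy $\dH(uS|S)\le\eta$, as does every $u\in S$. Then there is $g\in H$ with $d(u,g)\le2\eta$. For any such $g$, we have $u=ge^B$ with $\|B\|_\h\le\|B\|_{\h'}\le C\eta$, and
\begin{equation}\label{eq:translation}
d(uh,ghH')\le C\eta\qquad\text{for all }h\in H.
\end{equation}
\end{corollary}

\begin{proof}
The element $g$ exists because $1\in S$, and $u=ge^B$ with $N(B)\le4\eta$. For $g'\in H$ with $d(g',S)\le\eta$, we have $d(e^Bg',H)=d(ug',H)\le3\eta$. These $g'$ are $2c$-dense in $H$. Apply Lemma \ref{lem:linearize}, Proposition \ref{prop:korn} and Lemma \ref{lem:norms}(c) in turn.
\end{proof}

\section{Stability of approximate groups}\label{sec:groups}

We now show that an $\epsilon$-group close to $H$ in operator norm is close to a group for the metric $d$, whatever the length of $x$. We first place it between conjugates of $H'$ and $H$, and then solve the remaining Abelian problem.

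Fix a nonprincipal ultrafilter on the integers. In arguments with sequences, limits and the symbols $o$ and $O$ are taken along it, and statements are asserted for a set of indices belonging to it. An estimate valid for all sequences of points in given sets is uniform over these sets, as one sees by choosing a nearly worst point for each index.

\subsection{The improvement step}

Define
\[
\Theta(S,x)=\min_{b\in\Ort(n)}\max\big\{\dH(S|bHb^{-1}),\ \dH(bH'b^{-1}|S)\big\}.
\]
If $S\to H$ in operator norm and $\Theta(S,x)\to0$, we may conjugate so that the minimum is attained at $b=1$. The new limit of $S$ is a conjugate of $H$ contained in $H$, so it is still $H$.

\begin{proposition}\label{prop:improve}
Let $S_k$ be $\epsilon_k$-groups with respect to $x_k$, converging to $H$ in operator norm. If $\Theta(S,x)\le\eta$, where $0<\eta\to0$ and $\epsilon=o(\eta)$, then $\Theta(S,x)=o(\eta)$.
\end{proposition}

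\begin{proof}
Assume that the minimum is attained at $b=1$.

\step{First step}{Moving $S$ closer to $H$} Let $\mathcal V$ be the space of sequences $B$ with $\|B\|_\h=O(\eta)$, modulo those with $\sigma_\h(B)=o(\eta)$. It is finite-dimensional, normed by $\lim\sigma_\h(B)/\eta$, and $H$ acts on it isometrically. By Lemma \ref{lem:norms}(a) and (b), the sequences $ge^B$, with $g\in H$ and $\|B\|_\h=O(\eta)$, form a group, and
\[
ge^B\longmapsto\big(\lim g,\,[B]\big)
\]
is a homomorphism onto $H\ltimes\mathcal V$. It is well defined: if $ge^B=g'e^{B'}$, then $g^{-1}g'=e^Y$ with $Y\in\h$ of norm $O(\eta)$, and $\|B-Y-B'\|_\h=O(\eta^2)$.

Let $\Gamma$ be the group generated by the sequences of elements of $S$. Each $u\in\Gamma$ has $\dH(uS|S)=O(\epsilon)$, which is at most $\eta$. By Corollary \ref{cor:translation}, $\Gamma$ lies in the group above, and its image has bounded components in $\mathcal V$. A group of affine isometries of $\mathcal V$ with bounded orbits fixes the centroid of the convex hull of an orbit. The image of $\Gamma$ is therefore conjugated into $H$ by an element $[B_0]$ of $\mathcal V$. Subtracting an element of $\h$, we may assume that $N(B_0)=O(\eta)$. Put $b=e^{B_0}$.

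For $s\in S$, we now have $b^{-1}sb=ge^B$ with $\|B\|_\h=O(\eta)$ and $\sigma_\h(B)=o(\eta)$. By Lemma \ref{lem:norms}(c), $d(b^{-1}sb,H)=o(\eta)$. This remains true with $b^{-1}x$ in place of $x$, because $|b^{-1}x-x|=O(\eta)$. Moreover $\|B_0\|_{\h'}=O(\eta)$ by Proposition \ref{prop:korn}. For $h\in H'$, the point $bh$, and hence $bhb^{-1}$, is thus within $O(\eta)$ of $H'$ and of $S$. After conjugating by $b$, we have
\begin{equation}\label{eq:afterstep}
\dH(S|H)=o(\eta),\qquad \dH(H'|S)=O(\eta).
\end{equation}
It remains to improve the second estimate. Suppose that a sequence $h_*\in H'$ has $\lim d(h_*,S)/\eta>0$, and let $s_*\in S$ be nearest to $h_*$.

\step{Second step}{A phase function} Choose linear isomorphisms $\iota\colon\so(n)\to\R^{n(n-1)/2}$ such that $|\iota A|$ is uniformly comparable with $N(A)/\eta$. Put $\ell(u)=\iota\log u$. On sequences at distance $O(\eta)$ from $1$, we have $\ell(uu')=\ell(u)+\ell(u')+o(1)$, since $N$ is submultiplicative. The limits of $\ell(s)$, over such sequences in $S$, therefore form a subgroup. Let $\Lambda$ be its closure.

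The limit of $\ell(s_*^{-1}h_*)$ is not in $\Lambda$, since otherwise $d(h_*,s_*S)=o(\eta)$. By duality there is a linear form $\chi$ that takes integer values on $\Lambda$, and a non-integer value at this limit. For $y$ near $S$, with a nearest point $s_y\in S$, define
\[
\Phi(y)=\chi\ell(s_y^{-1}y)\in\R/\Z .
\]
Replacing $s_y$ by another $s\in S$ at distance $O(\eta)$ from $y$ changes this value by $o(1)$, because $s_y^{-1}s$ is within $\epsilon$ of $S$. Consequently, if $d(y,S)=O(\eta)$, $s\in S$ and $d(u,1)=O(\eta)$, then
\begin{equation}\label{eq:phase}
\Phi(sy)=\Phi(y)+o(1),\qquad \Phi(yu)=\Phi(y)+\chi\ell(u)+o(1).
\end{equation}
Also $\Phi(1)=0$, whereas $\lim\Phi(h_*)\ne0$.

\step{Third step}{The phase is constant} On $H'$, the oscillation of $\Phi$ over balls of radius $\eta$ is $o(1)$. Averaging $e^{2\pi i\Phi}$ with a partition of unity gives a continuous map $H'\to\R/\Z$ within $o(1)$ of $\Phi$. Since $\pi_1(H')$ is finite, it lifts to a continuous function $\psi\colon H'\to\R$.

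Let $W\in\h'$ with $N(W)=O(\eta)$, and let $h\in H'$. By \eqref{eq:phase} and continuity along the path $he^{tW}$, we have $\psi(he^W)=\psi(h)+\chi\iota(W)+o(1)$. Taking for $h$ a maximum of $\psi$, and using $\pm W$, we find $\chi\iota(W)=o(1)$. Hence
\begin{equation}\label{eq:flat}
\psi(h_1)-\psi(h_2)=o(1)\qquad\text{whenever }h_1,h_2\in H'\text{ and }d(h_1,h_2)=O(\eta).
\end{equation}

By \eqref{eq:afterstep}, Corollary \ref{cor:translation} applies with a parameter that is $o(\eta)$. Let $g\in H$ be nearest to $s_*$ and put $z=h_*^{-1}g$, so that $d(z,1)=O(\eta)$ and $gH'=H'z$. By \eqref{eq:translation}, there is a map $\tau\colon H'\to H'$ with
\[
d\big(s_*h,\tau(h)z\big)=o(\eta),\qquad \tau(1)=h_* .
\]
By \eqref{eq:phase}, the number $\psi(\tau(h))-\psi(h)+\chi\ell(z)$ is within $o(1)$ of an integer. If $d(h_1,h_2)\le\eta$, then $d(\tau(h_1),\tau(h_2))=O(\eta)$. So by \eqref{eq:flat} this integer is locally constant in $h$, hence constant. Thus $\psi\circ\tau-\psi=\kappa+o(1)$ for some $\kappa$ independent of $h$. Evaluating at a maximum and at a minimum of $\psi$ gives $\kappa=o(1)$. At $h=1$ we obtain $\Phi(h_*)=o(1)$, a contradiction.
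\end{proof}

\subsection{The Abelian case}

\begin{lemma}\label{lem:abelian}
Let $A_k\subset\R^m$ be closed sets containing $0$, with $\dH(A-A|A)\le\epsilon\to0$. There are $\gamma>0$ and closed subgroups $\Lambda_k$, with components at least $\gamma$ apart, such that $\dH(A,\Lambda)\to0$. Moreover, $\Lambda$ contains every subgroup contained in $A$.
\end{lemma}

\begin{proof}
Put $f=\dist(\cdot,A)$. Then $|f(u\pm a)-f(u)|\le2\epsilon$ for $a\in A$. The sets $A$ converge locally to a closed subgroup. Let $E$ be its identity component, and choose $\gamma$ so that the other components are at least $10\gamma$ away from $E$. On the ball of radius $2\gamma$ we have $f=\dist(\cdot,E)+o(1)$. Subtracting from $u$ a nearest point of $A$, we deduce that
\begin{equation}\label{eq:double}
f(2u)=2f(u)+o(1)\qquad\text{whenever }f(u)\le\gamma.
\end{equation}

Given $a_0\in A$, choose $a_{j+1}\in A$ within $2\epsilon$ of $2a_j$. The limit $e$ of $2^{-j}a_j$ satisfies $|2^je-a_j|\le2\epsilon$ for all $j\geq0$. In this way we find vectors $e_i$, converging to a basis of $E$, with $f(2^je_i)\le2\epsilon$ for all $j$. Let $E_k$ be their span, and let $F(t)$ be the maximum of $f$ on $\{\sum t_ie_i\mid |t_i|\le t\}$. Then $F(1)=o(1)$, and $F(2t)\le F(t)+C\epsilon$ for $t=1,2,4,\dots$ If $F(t)\le\gamma/2$, then $F(2t)\le\gamma$, and \eqref{eq:double} gives
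\[
2F(2t)\le F(4t)+o(1)\le F(2t)+o(1),
\]
with errors independent of $t$. By induction, $f=o(1)$ uniformly on $E_k$, and hence on $A+E_k$.

Let $\bar A$ be the projection of $A$ on $E_k^\perp$. Its points are within $o(1)$ of $A$. Those of norm at most $5\gamma$ are thus within $o(1)$ of $E$, and have norm $o(1)$. Since $\dH(\bar A-\bar A|\bar A)\le\epsilon$, the set $\bar A$ splits into clusters of diameter $o(1)$, at least $4\gamma$ apart. Addition makes the clusters an Abelian group. A choice $\rho$ of one point in each cluster is additive up to $o(1)$, so $\rho_*(\alpha)=\lim_j2^{-j}\rho(2^j\alpha)$ is a homomorphism within $o(1)$ of $\rho$ \cite{Hyers}. Take $\Lambda=E_k+\operatorname{im}\rho_*$. If all multiples of $a$ lie in $A$, then $\rho_*$ sends the cluster of its projection $\bar a$ to $\bar a$, so $a\in\Lambda$.
\end{proof}

\subsection{Construction of the group}

\begin{theorem}\label{th:groups}
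Let $S_k$ be $\epsilon_k$-groups with respect to arbitrary $x_k\in V$, with $\epsilon\to0$ and $S\to H$ in operator norm. Then there are closed subgroups $G_k$, whose components are uniformly separated for $d$, such that $\dH(S,G)\to0$ for $d$. If $S\subset H$, one can take $H'\subset G\subset H$.
\end{theorem}

\begin{proof}
We first claim that $\Theta(S,x)\to0$. The function $t\mapsto\Theta(S,tx)$ is continuous, and $\Theta(S,0)\to0$. Put $\eta=(\epsilon+\Theta(S,0)+1/k)^{1/2}$. If the claim fails, there are $t\in[0,1]$ with $\Theta(S,tx)=\eta$. As $S$ is also an $\epsilon$-group with respect to $tx$, this contradicts Proposition \ref{prop:improve}. If $S\subset H$, the same argument works with $b=1$ fixed in the definition of $\Theta$, since the first step of that proposition is then unnecessary.

After conjugation, there is $\eta\to0$ that bounds $\epsilon$, $\dH(S|H)$ and $\dH(H'|S)$. Give $\fz$ the norm $\nu(z)=\dist_N(z,\h')$, and let $\Pi$ be the kernel of the surjection $z\mapsto e^zH'$ onto $H/H'$. The distance from a point of $e^zH'$ to $e^{z'}H'$ does not depend on the point. It is at most $\dist_\nu(z-z',\Pi)$, and at least half of that when it is smaller than $c$.

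Let $A$ be the set of $z\in\fz$ such that $e^zH'$ contains a point $g$ within $\eta$ of some $s\in S$. It is closed, $\Pi$-invariant, and contains $0$. Take $z,z'\in A$, with corresponding $g,s$ and $g',s'$. Choose $s''\in S$ within $\eta$ of $s^{-1}s'$, and $g''\in H$ within $\eta$ of $s''$. Then $sg''$ is within $3\eta$ of $g'$, and within $C\eta$ of $gg''H'$ by \eqref{eq:translation}. Thus $\dist_\nu(z'-z,A)\le C\eta$.

Identify $(\fz,\nu)$ with a Euclidean space, with bounded distortion. Lemma \ref{lem:abelian} gives closed subgroups $\Lambda\supset\Pi$. Put $G=\exp(\Lambda)H'$. Its components are uniformly separated, and $\dH(S|G)\to0$.

For the reverse distance, it suffices to show that each coset $gH'$ as above lies within $C\eta$ of $S$. Apply \eqref{eq:translation} to $u=s^{-1}$. It shows that $s^{-1}gH'$ lies within $C\eta$ of a single coset of $H'$. Since $d(s^{-1}g,1)\le\eta$, this coset is within $C\eta$ of $H'$, hence of $S$. Multiplying on the left by $s$ concludes the proof.
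\end{proof}

For the operator norm, which is bi-invariant, the limit need not be connected.

\begin{proposition}\label{prop:operator}
In operator norm, every $\delta$-group in $\Ort(n)$ lies within Hausdorff distance $C_n\delta$ of a closed subgroup.
\end{proposition}

\begin{proof}
Otherwise there are $\delta_k$-groups $S_k$ at distance $\rho_k>0$ from the closed subgroups, with $\delta=o(\rho)$. Their limit $L$ is a closed subgroup, so $\rho\to0$. Put $\eta=\min_b\dH(S|bLb^{-1})$, and conjugate so that $b=1$. Then $\eta=O(\delta)$. Indeed, if $\delta=o(\eta)$, the first step of Proposition \ref{prop:improve} contradicts minimality. That step applies with $L$ in place of $H$ because $x=0$: here $\mathcal V=\so(n)/\mathfrak l$, and its estimates are immediate. Replacing $S$ by the points of $L$ within $\eta$ of it, we may assume that $S\subset L$.

Now take $x=I/\rho\in\mathrm M_n(\R)$. The metric $d$ is bi-invariant and comparable with $\|\cdot\|/\rho$, and $S$ is an $o(1)$-group. Let $H$ be the identity component of $L$. Theorem \ref{th:groups} gives $H'\subset G\subset H$ within $o(1)$ of $S\cap H$. By construction, the flat torus $H/G=\fz/\Lambda$ has injectivity radius bounded below. For $s\in S$, the image of $sGs^{-1}$ in this torus is a subgroup within $o(1)$ of the identity, hence is trivial. So $G$ is normal in $L=SH$.

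Choose $s_f\in S$ above each element $f$ of the finite group $L/H$. The class of $s_fs_{f'}s_{ff'}^{-1}$ in $H/G$ is within $o(1)$ of the identity. The logarithms of these classes form a $2$-cocycle, by the bound on the injectivity radius. Averaging over $L/H$ writes it as the coboundary of a cochain of size $o(1)$. After a correction of size $o(1)$, the cosets $s_fG$ thus form a subgroup of $L/G$. Its preimage in $L$ is within $o(1)$ of $S$ for $d$, that is, within $o(\rho)$ in operator norm. This is a contradiction.
\end{proof}

\section{Stability of homogeneity}\label{sec:stability}

We return to subsets of $\R^n$. We prove the linear estimate, and then examine the roles of connectedness and of the dimension. Note that $D(u^{-1})=D(u)$ and $D(uv)\le D(u)+D(v)$.

\subsection{Connected orbits}\label{sec:connected}

\begin{theorem}\label{th:main}
For every $n$ there is a constant $C_n$ such that every nonempty compact set $X\subset\R^n$ satisfies
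\[
\tfrac12\max\{\hom(X),\con(X)\}\le\Delta_0(X)\le C_n\max\{\hom(X),\con(X)\}.
\]
\end{theorem}

\begin{proof}
If $\dH(X,Gy)=\delta$, the elements of $G$ show that $\hom(X)\le2\delta$. If $G$ is connected, following paths in $Gy$ shows that $\con(X)\le2\delta$.

Suppose that the upper bound fails. After rescaling, there are sets $X_k$ with $\Delta_0(X)=1$ and $\hom(X),\con(X)<\epsilon=1/k$. Fix $x\in X$, and use the associated metric $d$.

\step{First step}{An approximate group} Let $K(r)=\{u\mid D(u)\le r,\ |ux-x|\le r\}$. Consider these nested sets for $r=10^j\epsilon\le\sqrt\epsilon$. Their number tends to infinity, and $\Ort(n)$ is totally bounded. Hence, for one such $r$, the set $K(10r)$ lies within operator distance $\theta=o(1)$ of $K(r)$. Put $S=\{D\le2r\}$. We claim that:
\begin{quote}
$(*)$ if $D(u)\le4r$, $y\in X$ and $|ux-y|\le4r$, then some $s\in S$ satisfies $|sx-y|\le2r$ and $d(u,s)\le\theta+6r$.
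\end{quote}
Indeed, choose $v$ with $D(v)\le\epsilon$ and $|vx-y|\le\epsilon$. Then $v^{-1}u\in K(5r)$ is within operator distance $\theta$ of some $w\in K(r)$, and $s=vw$ works. For $u\in SS$ we have $D(u)\le4r$, so a suitable $y$ exists. Thus $S$ is an $o(1)$-group.

\step{Second step}{The orbit} The limit of $S$ in operator norm is a closed subgroup. Let $H$ be its identity component, and let $S^0$ be the part of $S$ near $H$. It is an $o(1)$-group converging to $H$. Theorem \ref{th:groups} provides groups $G$ with uniformly separated components and $\dH(S^0,G)\to0$. Let $G^0$ be the identity component. Since $\dH(Sx|X)\le2r$, we have $\dH(G^0x|X)\to0$.

Given $y\in X$, take a chain $x=y_0,\dots,y_m=y$ in $X$ with steps at most $\epsilon$. Starting from $s_0=1$ and applying $(*)$ to $u=s_i$ and $y_{i+1}$, we obtain $s_i\in S$ with
\[
|s_ix-y_i|\le2r,\qquad d(s_i,s_{i+1})\le\theta+6r .
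\]
The steps are too short to leave $S^0$, or to pass from the vicinity of one component of $G$ to that of another. So $s_m$ is within $\dH(S^0|G)$ of $G^0$, whatever the length of the chain. Therefore $\dH(X|G^0x)\to0$, which contradicts $\Delta_0(X)=1$.
\end{proof}

\subsection{Arbitrary orbits}\label{sec:general}

One might expect the same estimate between $\Delta$ and $\hom$. It fails, already for clouds made of two polygons.

\begin{theorem}\label{th:holder}
Every nonempty compact subset $X$ of the unit ball of $\R^n$ satisfies
\[
\Delta(X)\le C_n\hom(X)^{1/(2n^2)}.
\]
For every $\ell\ge3$, there are finite subsets $X$ of the unit sphere of $\R^{4\ell}$, with $\hom(X)>0$ arbitrarily small, such that $\Delta(X)\ge c_\ell\hom(X)^{2/\ell}$.
\end{theorem}

\begin{proof}
We prove the upper bound first, and then study the example.

\step{First step}{Upper bound} Let $\epsilon=\hom(X)$. If $\epsilon=0$, then $X$ is an orbit of $\{D=0\}$. So assume $0<\epsilon\le1$, and put $\delta=\epsilon^{1/(2n^2)}$ and $m=\dim\Ort(n)$. Let $U(r)$ be the $\delta$-neighborhood of $\{D\le r\}$ in operator norm. Its Haar measure $|U(r)|$ lies between $c\delta^m$ and $1$. Hence $|U(5r)|<2|U(r)|$ for some $r=5^j\epsilon$, $j\geq0$, with $r\le C\epsilon\delta^{-3m}\le C\delta$.

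If $D(u)\le4r$, then $uU(r)$ and $U(r)$ both lie in $U(5r)$, so they meet. Thus $u$ is within $2\delta$ of $S=\{D\le2r\}$, and $S$ is a $2\delta$-group in operator norm. By Proposition \ref{prop:operator}, it is within $C\delta$ of a closed subgroup $G$. For $x\in X$ we have $\dH(Sx,X)\le2r$ and $|x|\le1$, so $\dH(Gx,X)\le C\delta$.

\step{Second step}{The example} Let $M$ be a large integer, $p$ a prime in $[4M^\ell,8M^\ell]$, and $q=\lfloor\sqrt p\rfloor$. Asymptotics refer to $M\to\infty$. For $t\in\Z/p\Z$, put $e(t)=\exp(2\pi it/p)$ and
\[
a_t=\big(e(t),e(qt)\big),\qquad a'_t=\big(e(qt),e(t)\big),\qquad b_t=\big(e(Mt),\dots,e(M^{\ell-1}t)\big).
\]
Let $X\subset\C^{2\ell}$ consist of the points $y_t=(a_t,b_t,0)$ and $y'_t=(a'_t,0,b_t)$. They have the same norm, so a fixed rescaling places them on the unit sphere.

Over $q+3$ consecutive values of $t$, the point $e(t)$ moves by $O(p^{-1/2})$, while $e(qt)$ goes around the circle in steps $O(p^{-1/2})$. So the $a'_t$ are $O(p^{-1/2})$-dense in $S^1\times S^1$. Given $j$, choose $j'$ with $|a_j-a'_{j'}|=O(p^{-1/2})$. The diagonal unitary matrix with entries $(a_j,b_j,b_{j'})$ sends $y_t$ to $y_{t+j}$, and $y'_t$ within $O(p^{-1/2})$ of $y'_{t+j'}$. A permutation of the coordinates exchanges $y_t$ and $y'_t$. Therefore $\hom(X)=O(M^{-\ell/2})$.

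\step{Third step}{No orbit is close} Since $\ell\geq3$, we have $q=o(M^{\ell-1})$, and
\[
\delta:=|y_1-y_0|=(1+o(1))\,2\pi M^{\ell-1}/p
\]
is of order $1/M$. Let $2\le t<p/2$, and take the largest $j\le\ell-1$ with $tM^j\le p/2$. Then $tM^j\ge2M^{\ell-1}$: this is clear if $j=\ell-1$, and otherwise $tM^j>p/(2M)$. So $|y_t-y_0|\ge(2-o(1))\delta$. The same holds for the $y'_t$, and
\begin{equation}\label{eq:cross}
|y_t-y'_{t'}|^2=|a_t-a'_{t'}|^2+2(\ell-1).
\end{equation}
The pairs at distance less than $3\delta/2$ thus form two cycles of length $p$.

Suppose that an orbit of $G$ is within $\delta/100$ of $X$. Each $g\in G$ sends each point of $X$ within $\delta/50$ of a unique point of $X$. This defines a transitive action of $G$ on $X$, by permutations that change distances by at most $\delta/25$. They preserve the graph formed by the two cycles. By transitivity and Cauchy's theorem, one of these permutations has order $p$. It rotates the cycles by amounts $j$ and $j'$, not both zero.

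Apply its powers to the pair $(y_0,y'_0)$. By \eqref{eq:cross}, $|a_{tj}-a'_{tj'}|=o(1)$ uniformly in $t$. A character uniformly close to $1$ is trivial, so $j\equiv qj'$ and $qj\equiv j'$ modulo $p$. Since $0<q^2-1<p$, this forces $j\equiv j'\equiv0$, a contradiction. Hence $\Delta(X)\ge\delta/100\ge c_\ell\hom(X)^{2/\ell}$. In particular $X$ is not an orbit, so $\hom(X)>0$.
\end{proof}

\subsection{Dependence on the dimension}\label{sec:dimension}

Our last example rests on the Chern class of a line bundle over the torus. The same obstruction underlies Voiculescu's almost commuting unitary matrices \cite{Voiculescu}.

\begin{theorem}\label{th:dimension}
For all large $n$, the unit sphere of $\R^n$ contains a compact connected set $X$ with $\hom(X)=O(n^{-1/4})$ and $\Delta_0(X)\ge1/40$.
\end{theorem}

\begin{proof}
Let $\T=\R^2/\Z^2$, and fix a smooth map $p\mapsto L_p$ of degree one from $\T$ to the complex lines of $\C^2$. The circle bundle $M=\{(p,w)\mid w\in L_p,\ |w|=1\}$ is the Heisenberg nilmanifold. The center of $\pi_1(M)$ is the kernel of its surjection onto $\pi_1(\T)$.

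\step{First step}{Construction} Let $m=\lfloor(n/4)^{1/4}\rfloor$, and let $F\subset\T$ be the square grid of mesh $m^{-2}$. Let $\phi_p\in\R^F$ be the unit vector proportional to $b\mapsto(1-m|b-p|)_+$. The map $p\mapsto\phi_p$ is $O(m)$-Lipschitz, and $\langle\phi_p,\phi_q\rangle$ is nonnegative and vanishes for $|p-q|\ge2/m$. Put
\[
J(p,w)=\phi_p\otimes w\in(\C^2)^F\subset\R^n,\qquad X=J(M).
\]
For $a\in[0,1]^2$, parallel transport in $L\oplus L^\perp$ along $p+ta$ gives matrices $U_a(p)\in\mathrm U(2)$, uniformly Lipschitz in $p$, that send $L_p$ to $L_{p+a}$. For a grid vector $a$ and $|\lambda|=1$, define a unitary map by $(uy)_{b+a}=\lambda U_a(b)y_b$. Then
\[
uJ(p,w)=J\big(p+a,\lambda U_a(p)w\big)+O(1/m).
\]
The right-hand side involves a bijection of $M$, so $D(u)=O(1/m)$. These bijections carry any point within $O(m^{-2})$ of any other. Thus $\hom(X)=O(1/m)$.

\step{Second step}{A map back to $M$} For $y\in\R^n$, put $y(q)=\sum_b\phi_q(b)y_b\in\C^2$, ignoring the extra coordinates. If $|y-J(p,w)|<1/10$, then $y(q)$ is within $1/10$ of $\langle\phi_q,\phi_p\rangle w$. The weight $(|y(q)|-1/2)_+$ is therefore positive at $q=p$. On its support, $|q-p|\le2/m$ and $\operatorname{Re}\langle y(q),w\rangle\ge3/10$.

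Let $P(y)\in\T$ be the barycenter of $q$ for this weight, so that $|P(y)-p|\le2/m$. Project the weighted mean of $y(q)$ on $L_{P(y)}$ and normalize it. For large $m$, this gives a unit vector $w(y)$ with $\operatorname{Re}\langle w(y),w\rangle\ge1/5$. The map $R(y)=(P(y),w(y))$ is continuous on the $1/10$-neighborhood of $X$. Linear interpolation, followed by projection and normalization, shows that $R\circ J$ is homotopic to the identity.

\step{Third step}{No connected orbit is close} Suppose that $\dH(X,Gy_0)<1/40$, with $G$ connected. The open $1/40$-neighborhood $\Omega$ of $Gy_0$ is connected and invariant, contains $X$, and lies in the domain of $R$. So $R$ maps $\pi_1(\Omega)$ onto $\pi_1(M)$. For a loop $g_t$ in $G$, the loop $g_ty_0$ commutes with every loop $\gamma$ of $\Omega$, as the torus $g_t\gamma(t')$ shows; this is Gottlieb's observation \cite{Gottlieb}. Its image under $P$ is thus null-homotopic.

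It follows that $(g,y)\mapsto P(gy)-P(y)$ lifts to a continuous map $f\colon G\times\Omega\to\R^2$ with $f(1,y)=0$. By uniqueness of lifts, $f(gg',y)=f(g,g'y)+f(g',y)$. The map
\[
\bar P(y)=P(y)+\int_Gf(g,y)\,\mathrm dg
\]
is therefore $G$-invariant, and it is homotopic to $P$. Each point of $\Omega$ is joined to $Gy_0$ by a segment of length less than $1/40$. The lifted increment of $\bar P$ along it is the mean of the increments of $P$ along its images under $G$. Each image lies in a ball of radius $1/10$ centered on $X$, so these increments are at most $4/m$. Hence $\bar P$ takes its values in a disc of radius $4/m$. This contradicts the surjectivity of $P$ on fundamental groups.
\end{proof}

\section{Applications}\label{sec:applications}

We draw two consequences of Theorem \ref{th:main} for orbit detection. Like the verification step of \cite{ET}, they concern data that have already been orthonormalized.

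\subsection{Distance to the nearest orbit}

The definition of $\Delta_0$ ranges over infinitely many representation types. The homogeneity defect can instead be estimated by aligning tuples of points, a standard device in geometric pattern matching \cite{GMO}.

\begin{corollary}
Given a finite set $X\subset\R^n$, one can compute a number $\hat\epsilon$ such that
\[
\frac{\hat\epsilon}{4n+2}\le\Delta_0(X)\le C_n\hat\epsilon,
\]
using $O_n(|X|^{n+2})$ operations on real numbers and at most $|X|^n$ singular value decompositions of $n\times n$ matrices.
\end{corollary}

\begin{proof}
Let $m$ be the dimension of the span of $X$. Choose $x_1,\dots,x_m\in X$ spanning a parallelepiped of maximal volume. By Cramer's rule, each point of $X$ is a combination of them with coefficients in $[-1,1]$. For each $(y_i)\in X^m$, compute a minimizer $u'\in\Ort(n)$ of $\sum|u'x_i-y_i|^2$.

If $D(u)\le\epsilon$, some tuple has $|ux_i-y_i|\le\epsilon$ for all $i$. The corresponding $u'$ satisfies $\sum|u'x_i-ux_i|^2\le4m\epsilon^2$, hence $|u'x-ux|\le2m\epsilon$ on $X$. Restricting the minimum in $\hom(X)$ to these candidates thus increases it by a factor at most $2n+1$. Each candidate is processed in $O_n(|X|^2)$ operations. Let $\hat\epsilon$ be the maximum of the restricted defect and $\con(X)$, and apply Theorem \ref{th:main}.
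\end{proof}

\subsection{From almost tangent fields to an orbit}

\texttt{LiePCA} looks for matrices whose linear fields have a small normal component along the data, in the mean-square sense. If this component is uniformly small and the fields move in all tangent directions, a nearby orbit exists. No assumption on their brackets or on a spectral gap is required.

\begin{corollary}
Let $M\subset\R^n$ be a closed connected smooth submanifold, of intrinsic diameter $\operatorname{diam}M$. Suppose that, for every $y\in M$ and every unit vector $v$ tangent at $y$, some $A\in\so(n)$ has tangential part $v$ at $y$ and satisfies $e(A,M)\le\epsilon$. Then $\Delta_0(M)\le C_n\,\epsilon\operatorname{diam}M$.
\end{corollary}

\begin{proof}
The function $\rho(y,y')=\min_u\max\{|uy-y'|,D(u)\}$ is a pseudometric bounded by $|y-y'|$. Let $\gamma$ be a unit-speed geodesic, and choose $A$ for $v=\gamma'(s)$. As $t\to0^+$, both $D(e^{tA})$ and $|e^{tA}\gamma(s)-\gamma(s+t)|$ are at most $t\epsilon+O(t^2)$. The Lipschitz function $s\mapsto\rho(\gamma(0),\gamma(s))$ thus has derivative at most $\epsilon$ almost everywhere. So $\hom(M)\le\epsilon\operatorname{diam}M$, while $\con(M)=0$.
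\end{proof}

\section{Conclusion}

In a fixed dimension, the distance from a point cloud to the orbits of compact connected groups is determined, up to a constant factor, by two quantities whose definitions involve no candidate group. Disconnected clouds behave differently, because the arithmetic of their components can be almost compatible without being compatible.

Two quantitative questions are left open. We have no explicit upper bound on the constant of Theorem \ref{th:main}, and in particular do not know whether it is polynomial in $n$. For arbitrary orbits, Theorem \ref{th:holder} places the best H\"older exponent between the orders $n^{-2}$ and $n^{-1}$, without determining it.

\end{document}
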